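# LOSS OF ACCURACY IN THE MULTIPLIER RULE FOR APPROXIMATE PROPER EFFICIENCY WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under generalized convexity and Slater's condition, an approximate Benson proper solution of a constrained vector problem solves a Lagrangian problem with the same tolerance. We ask how much the tolerance must grow when convexity is dropped. Consider normalized problems with at most $N$ alternatives, whose objective and constraint spaces have dimensions $m$ and $p$ and are ordered by closed, pointed, solid cones. For $m\ge3$ and $N\ge m^3$, we prove that every ordering cone has worst-case loss at least a constant times $\min\{1,(p+\log N)/m\}$. For every constraint cone, a probabilistic construction gives an ordering cone which attains this bound up to an absolute constant, for all such $N$ at once.

**Key words:** *vector optimization, approximate proper efficiency, Lagrangian mapping, duality gap, John's theorem, restricted isometry*

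**Mathematics Subject Classification:** *90C29, 90C26, 90C46, 52A23*

## 1 Introduction

Kiyani and Soleimani-damaneh [12, Theorems 4.14 and 4.15], extending work of Adán and Novo [1], proved multiplier rules for approximate solutions of vector optimization problems. These rules turn an $\epsilon$-proper or $\epsilon$-weak solution of a constrained problem into a solution of the same kind, with the same $\epsilon$, for the Lagrangian $f+T\circ g$. The multiplier $T$ is a positive linear operator. The main hypothesis is generalized convexity of the data, which discrete problems usually lack. How far can the rules be extended without it, if a larger tolerance is accepted?

Related rules under weak convexity assumptions are compared in [15]. Convexity can be avoided by replacing operators with convex processes [10]. Duality gaps of nonconvex problems were estimated in [2] for one objective and in [7] for several. The closest work is that of Dunbar, Sinha and Schaefer [8] and of Brun, Perini, Sinha and Schaefer [4]. They show that, for multiobjective integer programs in the componentwise order, matrix multipliers can give better bounds than the convex hull relaxation. Thus an operator multiplier can compensate for some nonconvexity. To our knowledge, the extent of this compensation over general ordering cones has not been determined.

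The cone hypotheses of [12, Theorem 4.14(ii)] force the objective space to have a finite dimension $m$. We consider normalized problems with at most $N$ alternatives and a closed, pointed, solid constraint cone of dimension $p$. For $m\ge 3$ and $N\ge m^3$, we show that the least worst-case loss of accuracy, over all ordering cones satisfying those hypotheses, is

$$\min\Big\{1,\frac{p+\log N}{m}\Big\}$$

up to absolute constants. The lower bound holds even under Slater's condition and exact complementarity. It is not attained by the standard cones: for one constraint and $N=m^3$, the orthant loses $1$ and the semidefinite cone loses at least $(2m)^{-1/2}$, while the optimal order is $(\log m)/m$.

For $5m+1\le N<m^3$, our bounds match when $p\ge\log m$, and otherwise differ by a factor $O(\log m)$. The cone in the upper bound is not explicit, and the constant there is large.

Section 2 fixes the notation and states three known theorems. Section 3 defines the loss of accuracy. Section 4 proves the lower bounds and then constructs the cone.

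## 2 Preliminaries

As in [12], $cor$ and $vcl$ denote the algebraic interior and the vectorial closure, $Y'$ is the algebraic dual of $Y$, and $K^+\subseteq Y'$ is the positive dual of a convex cone $K$. We call $K$ *proper* if it is pointed, solid and vectorially closed. We write $y\le y'$ for $y'-y\in K$, and $[y,y']$ for the order interval.

**Note:** Suppose that $K$ and $K^+$ are solid, and let $e\in cor(K)$. Then $Y'=K^+-K^+$, so $K$ is pointed and every linear functional is bounded on $[-e,e]$. This interval is absorbing, so it contains a Hamel basis, on which a functional may be prescribed arbitrarily. Hence $\dim Y<\infty$. The cones of [12, Theorem 4.14(ii)] are therefore exactly the proper cones in finite-dimensional spaces.

From now on, $K\subseteq Y$ and $M\subseteq Z$ are proper, $\dim Y=m\ge2$ and $\dim Z=p\ge1$ are finite, and $e\in cor(K)$. Both cones are then closed. The set $B=\{l\in K^+:l(e)=1\}$ is compact and convex, of dimension $m-1$. By [12, Proposition 4.9], Gerstewitz's function satisfies

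$$h(y):=\min\{t:y\le te\}=\max_{l\in B}l(y).$$

We use the norm $\|y\|=\max\{h(y),h(-y)\}$ on $Y$. The function $h$ is monotone and $1$-Lipschitz, and $h(y)<0$ exactly when $y\in-cor(K)$. Euclidean norms are written $|\cdot|$.

**Theorem 2.1** (John [11]). *Every convex body in $\mathbb R^d$ has an image $S$ under an affine bijection with the following properties. The set $S$ lies in the Euclidean unit ball, and there are finitely many unit vectors $u_i\in S$ and numbers $c_i>0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^{\top}=I$.*

**Theorem 2.2** (Batson, Spielman and Srivastava [3]). *If finitely many vectors $v_i\in\mathbb R^m$ satisfy $\sum v_iv_i^\top=I$, then there are $a_i\ge0$, at most $4m$ of them nonzero, with $I\preceq\sum a_iv_iv_i^\top\preceq9I$.*

**Theorem 2.3** ([6, Theorem II.13]). *Let $G$ be a $d\times j$ matrix, $j\le d$, with independent standard Gaussian entries, and let $t>0$. With probability at least $1-2\exp(-t^2/2)$, all singular values of $G$ are within $\sqrt j+t$ of $\sqrt d$.*

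## 3 Approximate Proper Efficiency and Loss of Accuracy

For $f:E\to Y$ and $g:E\to Z$, consider

$$\text{(CVOP)}\qquad K-Min\,\{f(x):x\in\Omega\},\qquad \Omega=\{x\in E:g(x)\in-M\}\neq\emptyset.$$

Slater's condition means that $g(x)\in-cor(M)$ for some $x\in E$. Let $\Gamma$ be the set of linear maps $T:Z\to Y$ with $T(M)\subseteq K$, and put $L_T=f+T\circ g$.

Let $\varphi:A\to Y$, $x_0\in A$ and $\epsilon\in K\setminus\{0\}$. Following [12], $x_0$ is *$\epsilon$-weak efficient* for $\varphi$ on $A$ if $\varphi(A)-\varphi(x_0)+\epsilon$ misses $-cor(K)$. It is *$\epsilon$-BeV* (Benson proper) if

$$vcl\big(cone(\varphi(A)-\varphi(x_0)+K+\epsilon)\big)\cap(-K)=\{0\}.$$

The second property implies the first [12, Proposition 3.3]. For bounded $\varphi$, both are governed by the number

$$err(\varphi,A,x_0)=\sup_{x\in A}\big(-h(\varphi(x)-\varphi(x_0))\big)\ge0.$$

**Proposition 3.1.** *Let $\varphi$ be bounded and $\varepsilon>0$. Then $x_0$ is $\varepsilon e$-weak efficient if and only if $\varepsilon\ge err(\varphi,A,x_0)$. If this inequality is strict, then $x_0$ is $\varepsilon e$-BeV.*

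*Proof.* The first claim follows from $h(y+\varepsilon e)=h(y)+\varepsilon$. If the inequality is strict, there are $a,a'>0$ such that $h(v)\ge a$ and $h(-v)\le a'$ for all $v\in\varphi(A)-\varphi(x_0)+K+\varepsilon e$. The vectorial closure in the definition therefore lies in the closed cone $\{v:a'h(v)\ge ah(-v)\}$. This cone misses $-K\setminus\{0\}$, where $h(v)\le0<h(-v)$. □

Since errors scale with $f$, we call (CVOP) *normalized* if $\|f(x)-f(x')\|\le1$ for all $x,x'\in E$.

**Definition 3.2.** For $N\ge2$, the *loss of accuracy* $\Delta(N)=\Delta(K,e,M,N)$ is the supremum of

$$\inf_{T\in\Gamma}err(L_T,E,x_0)-err(f,\Omega,x_0)$$

over all normalized problems with $|E|\le N$ and all $x_0\in\Omega$. We write $\Delta_0(N)$ for the supremum restricted to instances satisfying Slater's condition, $g(x_0)=0$ and $err(f,\Omega,x_0)=0$.

Both quantities are nondecreasing in $N$. The choice $T=0$ shows that $0\le\Delta_0\le\Delta\le1$. The next proposition expresses $\Delta$ in terms of the multiplier rule.

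**Proposition 3.3.** *$\Delta(N)$ is the infimum of the $\delta>0$ with the following property. In every normalized problem with $|E|\le N$, and for every $\varepsilon>0$, each $\varepsilon e$-BeV solution is $(\varepsilon+\delta)e$-BeV for $L_T$ on $E$, for some $T\in\Gamma$. The same holds for weak efficiency.*

*Proof.* Let $\delta>\Delta(N)$, and let $x_0$ be an $\varepsilon e$-solution of either kind. Then $err(f,\Omega,x_0)\le\varepsilon$, so $err(L_T,E,x_0)<\varepsilon+\delta$ for some $T$, and Proposition 3.1 applies. Conversely, if $\delta$ has the property, then $\inf_Terr(L_T,E,x_0)\le\varepsilon+\delta$ for every $\varepsilon>err(f,\Omega,x_0)$. Hence $\Delta(N)\le\delta$. □

## 4 Bounds for the Loss of Accuracy

The first part of this section gives lower bounds for arbitrary $K$, $e$ and $M$. They rest on the following geometric consequence of a small loss.

**Lemma 4.1.** *Let $1\le r\le\min\{p,m\}$, and let $y_1,\dots,y_n\in[-e,0]$ satisfy $h(y_i)=0$, where $n\ge1$. Suppose that $\Delta_0(n+r+1)<\delta<1$. Then there are $l_1,\dots,l_n\in B$, a vector $k\in K$ with $\|k\|=1$, and an $r$-dimensional subspace $W\subseteq Y$ such that*

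$$l_i(y_i)\ge-\delta,\qquad l_i(k)=0,\qquad l_i|_W=0\qquad(i=1,\dots,n).$$

*Proof.* Fix $z_0\in cor(M)$. The compact convex set $B_M=\{\mu\in M^+:\mu(z_0)=1\}$ spans $Z'$. By Straszewicz's theorem [14, Theorem 18.6], it is the closed convex hull of its exposed points, so it has linearly independent exposed points $\mu_1,\dots,\mu_r$. Choose an $r$-dimensional subspace $Z_0\subseteq Z$ on which $\|z\|_0=\max_j|\mu_j(z)|$ is a norm. Choose $\beta>0$ with $\beta\|z\|_0z_0\pm z\in M$ for all $z\in Z_0$.

For each $j$ there is $w_j\in Z$ such that $\mu(w_j)\ge0$ on $B_M$, with equality only at $\mu_j$. Put $z_j=z_0-tw_j$ with $t>0$. Then $\mu(z_j)\le\mu_j(z_j)=1$ on $B_M$, and in particular $z_j\notin-M$. By compactness we can fix $t$ so large that

$$\mu\in B_M,\ \ \mu(z_j)\ge0\quad\Longrightarrow\quad|\mu(z)-\mu_j(z)|\le\tfrac12\|z\|_0\quad\forall z\in Z_0.\tag{4.1}$$

For $R>0$, consider the problem with $n+r+1$ alternatives at which $(f,g)$ takes the values

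$$(0,0),\qquad(y_i,-Rz_0)\quad(1\le i\le n),\qquad(-e,z_j)\quad(1\le j\le r).$$

Let $x_0$ be the first alternative. This instance is admissible in the definition of $\Delta_0$. Hence there are $T\in\Gamma$ and $l_i,l_j'\in B$ with

$$l_i(y_i)-R\,l_i(Tz_0)\ge-\delta,\qquad l_j'(Tz_j)\ge1-\delta.$$

Since $y_i\le0\le Tz_0$, the first inequality gives $l_i(y_i)\ge-\delta$ and $0\le l_i(Tz_0)\le1/R$.

By the second inequality, $l_j'\circ T$ is a nonzero element of $M^+$. Write it as $t_j\nu_j$, where $t_j>0$ and $\nu_j\in B_M$. Then $0<\nu_j(z_j)\le1$, so $t_j\ge1-\delta$. Together with (4.1), this yields

$$\|Tz_0\|\ge1-\delta,\qquad\|Tz\|\ge\tfrac12(1-\delta)\|z\|_0\quad\forall z\in Z_0.$$

Thus $W=T(Z_0)$ has dimension $r$, and

$$|l_i(Tz)|\le\beta\|z\|_0\,l_i(Tz_0)\le\frac{2\beta}{(1-\delta)R}\|Tz\|\qquad\forall z\in Z_0.$$

Moreover, $k=Tz_0/\|Tz_0\|\in K$ satisfies $0\le l_i(k)\le1/((1-\delta)R)$. The set $B$, the unit sphere of $Y$ and the Grassmannian of $r$-dimensional subspaces are compact. The conclusion follows on letting $R\to\infty$ along a sequence for which $l_1,\dots,l_n$, $k$ and $W$ converge. □

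The first bound measures the cost of the constraints. Its proof thins out John's contact points by the method of [3], an idea used by Srivastava [16].

**Theorem 4.2.** *If $N\ge5m+1$, then $\Delta_0(N)\ge\frac1{36}\min\{1,p/m\}$.*

*Proof.* Put $d=m-1$ and $r=\min\{p,m\}$. For $s\in\mathbb R^d$, write $\hat s=(s,d^{-1/2})$. Choose dual coordinates in $Y'$ and $Y$ so that $B=\{\hat s:s\in S\}$, with $S$ as in Theorem 2.1. Since $\sum c_i=d$, we have $\sum c_i\hat u_i\hat u_i^\top=I$. Theorem 2.2 leaves $n\le4m$ contact points, with weights $a_i>0$ such that

$$I\preceq\sum_{i=1}^na_i\hat u_i\hat u_i^\top\preceq9I.$$

Taking traces gives $\sum a_i\le9m$. Define $y_i\in Y$ by $\hat s(y_i)=(\langle u_i,s\rangle-1)/2$. Then $y_i\in[-e,0]$ and $h(y_i)=0$.

Suppose that $\Delta_0(N)<\delta<1$. Lemma 4.1 provides an $r$-dimensional subspace $W$ and points $s_i\in S$ with $\hat s_i\perp W$ and $\langle u_i,s_i\rangle\ge1-2\delta$. Hence $|u_i-s_i|^2\le4\delta$. If $P$ is the orthogonal projection onto $W$, then

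$$r=\operatorname{tr}P\le\sum a_i|P\hat u_i|^2=\sum a_i|P(\hat u_i-\hat s_i)|^2\le36m\delta.$$

So $\delta\ge r/(36m)$, as required. □

The cost of the alternatives comes from a volume estimate in the order interval.

**Lemma 4.3.** *Let $0<\tau\le1/2$. There are $y_1,\dots,y_n\in[-e,0]$ with $h(y_i)=0$ and*

$$n\le1+\frac{2m}{\tau}(1-\tau)^{-m}\log\Big(1+\frac8\tau\Big)$$

*with the following property. For each $k\in K$ with $\|k\|=1$, there is $i$ such that $l(y_i)\le-\tau/4$ whenever $l\in B$ and $l(k)=0$.*

*Proof.* Put $U=[-e,0]$ and $U_\tau=[-e,-\tau e]$, so that $\operatorname{vol}U_\tau=(1-\tau)^m\operatorname{vol}U$. For $k\in K$ with $\|k\|=1$, let

$$G_k=\{y\in U:\ h(y)\ge-\tau/2,\ \ y-k\le-\tau e\}.$$

Let $y'\in U_\tau$. The function $\rho\mapsto h(y'+\rho k)$ is nondecreasing and $1$-Lipschitz. It is at most $-\tau$ at $\rho=0$, and at least $h(k-e)=0$ at $\rho=1$. So it takes values in $[-\tau/2,0]$ on a subinterval of $[0,1]$ of length at least $\tau/2$. For these $\rho$ we have $y'+\rho k\in G_k$. On the other hand, the line $y'+\mathbb Rk$ meets $U_\tau$ in a parameter interval of length at most $1$. By Fubini's theorem,

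$$\frac{\operatorname{vol}G_k}{\operatorname{vol}U}\ge\alpha:=\frac\tau2(1-\tau)^m.$$

Let $\mathcal N$ be a maximal $\tau/4$-separated subset of $\{k\in K:\|k\|=1\}$. Comparing volumes gives $|\mathcal N|\le(1+8/\tau)^m$. Draw $n=1+\lfloor\alpha^{-1}m\log(1+8/\tau)\rfloor$ independent uniform points of $U$. The probability that they all miss $G_{k'}$ for some $k'\in\mathcal N$ is at most $|\mathcal N|\exp(-n\alpha)<1$. So there are $v_1,\dots,v_n\in U$ such that each of these sets contains some $v_i$.

Put $y_i=v_i-h(v_i)e$. Then $y_i\in U$ and $h(y_i)=0$. Given $k$, choose $k'\in\mathcal N$ within $\tau/4$ of it, and $v_i\in G_{k'}$. If $l\in B$ and $l(k)=0$, then

$$l(y_i)\le-\tau+l(k')+\tau/2\le-\tau/4.\qquad\square$$

Combining the two costs gives the main lower bound.

**Theorem 4.4.** *If $m\ge3$ and $N\ge m^3$, then*

$$\Delta_0(N)\ge\frac1{756}\min\Big\{1,\frac{p+\log N}{m}\Big\}.$$

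*Proof.* Theorem 4.2 applies, since $m^3\ge5m+1$. As $756=36+720$, it suffices to prove

$$\Delta_0(N)\ge\tfrac1{720}\min\{1,(\log N)/m\}.$$

If $\log N<20$, this follows from Theorem 4.2. Otherwise put $t=\min\{m/2,(\log N)/20\}\ge1$ and $\tau=t/m$. We have $(1-\tau)^{-m}\le4^t\le N^{1/12}$, $\log(1+8/\tau)\le\log(9m)\le2\sqrt m$ and $5\le N^{1/12}$. So the number $n$ of Lemma 4.3 satisfies

$$n+2\le3+4m^{5/2}4^t\le5N^{5/6}N^{1/12}\le N.$$

Lemma 4.1 with $r=1$, together with Lemma 4.3, now gives $\Delta_0(N)\ge\tau/4=\min\{1/8,(\log N)/(80m)\}$. □

The next example shows that some lower restriction on $N$ is needed, and that familiar cones lose much more than Theorem 4.4 requires.

**Example 4.5.** (i) Let $K=\mathbb R^m_+$, with standard basis $e_1,\dots,e_m$, and let $e=\sum e_i$. Take $y_i=e_i-e$ and $r=1$ in Lemma 4.1. Its conclusion would give $l_i(e_i)>0$ for every $i$, and hence $k=0$. So $\Delta_0(N)=1$ for $N\ge m+2$.

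In contrast, $\Delta(N)=0$ if $M=\mathbb R_+$ and $N\le m$. If $\Omega=E$, take $T=0$. Otherwise select, for each $x\in\Omega$, a largest coordinate of $f(x)-f(x_0)$. Some coordinate $j$ is never selected, and $Tz=\rho ze_j$ has no loss for large $\rho$.

(ii) Let $K$ be the cone of positive semidefinite $n\times n$ matrices and $e=I$, so that $m=n(n+1)/2$. Take $y_i=e_ie_i^\top-I$ and $r=1$. The $l_i$ of Lemma 4.1 are positive semidefinite matrices of trace one. They all annihilate a unit vector $v$ in the range of $k$, so $-\delta\le l_i(y_i)\le-v_i^2$. Hence $\Delta_0(N)\ge1/n\ge(2m)^{-1/2}$ for $N\ge n+2$.

The second part of the section constructs a cone which attains the lower bound. Its dual base is a Euclidean ball cut by many nearly orthogonal constraints. Each cut creates a face that supports a multiplier, and every affine function nearly attains its maximum on most of these faces.

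Fix $m\ge2$ and, for each $p\ge1$, a proper cone $M_p$ in a $p$-dimensional space $Z_p$. For instance, one may take $M_p=\mathbb R^p_+$. Put

$$d=m-1,\qquad\Lambda=d/1152,\qquad Q=\lfloor\Lambda/896\rfloor.$$

For each pair of integers $1\le p\le q\le Q$, introduce $2^q$ indices $b$ of *type* $(p_b,q_b)=(p,q)$. For an index $b$ and a set $J$ of indices, let

$$\theta_b=(14q_b/\Lambda)^{1/2}\le\tfrac18,\qquad\omega(J)=\sum_{b\in J}\theta_b^2.$$

The following lemma is a restricted isometry property [5], in block [9] and weighted [13] form. It is proved by the usual union bound.

**Lemma 4.6.** *There are subspaces $H_b\subseteq\mathbb R^d$ with $\dim H_b=p_b$ such that, whenever $\omega(J)\le14$ and $\xi_b\in H_b$,*

$$\tfrac12\sum_{b\in J}|\xi_b|^2\le\Big|\sum_{b\in J}\xi_b\Big|^2\le2\sum_{b\in J}|\xi_b|^2.\tag{4.2}$$

*Proof.* We may assume $Q\ge1$, so that $\Lambda\ge896$. The condition $\omega(J)\le14$ means $\sum_{b\in J}q_b\le\Lambda$. The number of such sets $J$ is at most

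$$4^\Lambda\prod_b(1+4^{-q_b})\le4^\Lambda\exp\Big(\sum_{q\ge1}q2^{-q}\Big)=4^\Lambda\exp(2).$$

Take independent standard Gaussian $d\times p_b$ matrices $G_b$. For each such nonempty $J$, the concatenation of the $G_b$, $b\in J$, has at most $\Lambda$ columns. By Theorem 2.3 with $t=\sqrt d/12$, its singular values lie in $[\frac56\sqrt d,\frac76\sqrt d]$, except with probability at most $2\exp(-4\Lambda)$. Since $2\cdot4^\Lambda\exp(2-4\Lambda)<1$, some realization works for all these $J$, including the singletons. Let $H_b$ be the range of $G_b$. Then (4.2) follows from $(7/5)^2<2$. □

Let $P_b$ be the orthogonal projection onto $H_b$. Applying (4.2) and the Cauchy–Schwarz inequality to $\langle\xi,\sum_{b\in J}P_b\xi\rangle$ gives

$$\sum_{b\in J}|P_b\xi|^2\le2|\xi|^2\qquad(\xi\in\mathbb R^d,\ \omega(J)\le14).\tag{4.3}$$

The cone $M_{p_b}^+$ is solid, so in Euclidean coordinates it contains a circular cone. Stretching the directions orthogonal to its axis, we obtain an isomorphism $A_b:Z'_{p_b}\to H_b$ such that $A_b(M_{p_b}^+)$ contains the circular cone of half-angle $\pi/4$ about a unit vector $a_b$. Put

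$$v_b=-\sqrt2\,\theta_ba_b,\qquad D_b=v_b+A_b(M_{p_b}^+).$$

Then $D_b$ is closed and convex, and contains $\{v\in H_b:|v|\le\theta_b\}$. Define

$$S=\{s\in\mathbb R^d:\ |s|\le1,\ \ P_bs\in D_b\text{ for all }b\}.$$

This is a convex body with $0$ in its interior. Let $Y$ be the $m$-dimensional space of affine functions on $\mathbb R^d$, and set

$$K=\{y\in Y:y\ge0\text{ on }S\},\qquad e\equiv1.\tag{4.4}$$

Then $K$ is proper, $h(y)=\max_Sy$ and $\|y\|=\max_S|y|$.

The next lemma is the key step. A maximizer can be moved to the face $\{s\in S:P_bs=v_b\}$ at a cost quadratic in $\theta_b$, although the displacement has order $\theta_b$. The displacement is a variant of the dual certificates of Candès and Tao [5], and is found here by orthogonal matching pursuit.

**Lemma 4.7.** *For every $y\in Y$ with $\|y\|\le1$, there is a set $J$ of fewer than $m$ indices with the following property. If $b\notin J$, $v\in D_b$ and $|v|\le\frac32\theta_b$, then some $s\in S$ satisfies*

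$$P_bs=v,\qquad y(s)\ge h(y)-140\,\theta_b^2.$$

*Proof.* For a set $J$ of indices, let $V_J=\sum_{c\in J}H_c$, and let $\Pi_J$ be the orthogonal projection onto $V_J^\perp$.

We use the following procedure twice. Start with a vector $\xi$, an initial set $J$, and a collection of allowed indices. As long as an allowed $c$ satisfies $|P_c\Pi_J\xi|>\theta_c/2$, add it to $J$. Each addition lowers $|\Pi_J\xi|^2$ by at least $|P_c\Pi_J\xi|^2>\theta_c^2/4$. So $\omega(J)$ increases by at most $4|\xi|^2$ in total. At the end, $|P_c\Pi_J\xi|\le\theta_c/2$ for all allowed $c$.

*Step 1: the exceptional set.* Write $y(s)=y(0)+\langle u,s\rangle$, and let $s^*$ maximize $y$ on $S$. Put $J_0=\{c:|P_cs^*|>\theta_c/2\}$. Then $\omega(J_0)\le8$, since otherwise a subset of $J_0$ with weight in $(8,9]$ would contradict (4.3).

Run the procedure for $s^*$, starting from $J_0$ and allowing all indices. It gives $J\supseteq J_0$ with $\omega(J)\le12$, so $|J|\le\Lambda<m$. The vector $s^\circ=\Pi_Js^*$ satisfies

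$$|P_cs^\circ|\le\theta_c/2\qquad\text{for all }c.\tag{4.5}$$

All the sets whose intersection defines $S$ have $0$ as an interior point. Hence $u$ is a sum of normal vectors to these sets at $s^*$ [14, Corollary 23.8.1]. The normal to the ball is $\gamma s^*$, where $\gamma\ge0$, and $\gamma=0$ unless $|s^*|=1$. The normal to $\{s:P_cs\in D_c\}$ lies in $H_c$, vanishes for $c\notin J_0$, and has nonnegative inner product with $s^*$. Therefore

$$u-\gamma s^*\in V_J,\qquad0\le\gamma\le\langle u,s^*\rangle=y(s^*)-y(0)\le2.\tag{4.6}$$

*Step 2: the available displacements.* Fix $b\notin J$ and write $\theta=\theta_b$. Consider the compact convex set

$$\mathcal C=\{w\in V_J^\perp:\ |w|\le4\theta,\ \ |\langle s^*,w\rangle|\le18\theta^2,\ \ |P_cw|\le\theta_c/2\ \ \forall c\ne b\}.$$

We claim that $P_b\mathcal C$ contains the ball of radius $2\theta$ about $0$ in $H_b$.

Let $\xi\in H_b$ with $|\xi|=4\theta$. Run the procedure for $\xi$, starting from $J$ and allowing all indices except $b$. It gives $J'$ with $\omega(J'\setminus J)\le64\theta^2\le1$, so $\omega(J'\cup\{b\})\le14$. Write

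$$w=\Pi_{J'}\xi=\xi-\sum_{c\in J'}\xi_c,\qquad\xi_c\in H_c.$$

By (4.2), $\frac12(|\xi|^2+\sum|\xi_c|^2)\le|w|^2\le|\xi|^2$. It follows that

$$\sum_{c\in J'}|\xi_c|^2\le16\theta^2,\qquad\langle P_bw,\xi\rangle=|w|^2\ge\tfrac12|\xi|^2=2\theta|\xi|.$$

Both $w$ and $s^\circ$ are orthogonal to $V_J$. So (4.5) and the Cauchy–Schwarz inequality give

$$|\langle s^*,w\rangle|=\Big|\langle s^\circ,\xi\rangle-\sum_{c\in J'\setminus J}\langle s^\circ,\xi_c\rangle\Big|\le2\theta^2+\tfrac12\,\omega(J'\setminus J)^{1/2}\cdot4\theta\le18\theta^2.$$

Thus $w\in\mathcal C$. The support function of $P_b\mathcal C$ is therefore at least $2\theta$ on the unit sphere of $H_b$, which proves the claim.

*Step 3: the new point.* Put $\lambda=1-52\theta^2\in(0,1)$. Since $b\notin J_0$, we have $|v-\lambda P_bs^*|\le2\theta$. Choose $w\in\mathcal C$ with $P_bw=v-\lambda P_bs^*$, and let $s=\lambda s^*+w$. Then $P_bs=v\in D_b$, and

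$$|s|^2\le\lambda+36\theta^2+16\theta^2=1.$$

For $c\in J$ we have $P_cs=\lambda P_cs^*\in D_c$. For $c\notin J\cup\{b\}$ we have $|P_cs|\le\theta_c$, so again $P_cs\in D_c$. Hence $s\in S$. Finally, (4.6) gives

$$h(y)-y(s)=52\theta^2\langle u,s^*\rangle-\gamma\langle s^*,w\rangle\le104\theta^2+36\theta^2=140\theta^2.\qquad\square$$

We now obtain a multiplier rule which needs neither convexity nor Slater's condition. A single multiplier serves all feasible points.

**Theorem 4.8.** *There is an absolute constant $C$ such that the pair $(K,e)$ in (4.4) has the following property for all $p,N\ge1$ and $\eta\ge0$. Let (CVOP) be normalized, with $M=M_p$ and with $(f,g)(E)$ compact. Suppose that $f(E)$ is covered by $N$ closed balls of radius $\eta$ centered in $f(E)$, and put*

$$\delta=4\eta+C\,\frac{p+\log(mN)}m.$$

*Then there is $T\in\Gamma$ such that*

$$h\big(L_T(x)-f(x_0)\big)\ge-err(f,\Omega,x_0)-\delta\qquad\forall x\in E,\ \forall x_0\in\Omega.\tag{4.7}$$

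*Consequently, $err(L_T,E,x_0)\le err(f,\Omega,x_0)+\delta$ for all $x_0\in\Omega$.*

*Proof.* The last assertion follows from (4.7), because $L_T(x_0)\le f(x_0)$.

We take $C=2\cdot10^7$. Put $q=p+\lceil\log_2(mN^2)\rceil\le3(p+\log(mN))$. If $q>Q$, then $q>m/(2\cdot1152\cdot896)$. In that case $\delta\ge1$, and $T=0$ works.

Suppose that $q\le Q$. Apply Lemma 4.7 to each of the at most $N^2$ differences of centers. Together these exclude fewer than $mN^2\le2^q$ indices, so some index $b$ of type $(p,q)$ is not excluded. Write $\theta=\theta_b$, and define

$$(T_1z)(s)=\big\langle A_b^{-1}(P_bs-v_b),z\big\rangle,\qquad\psi(z)=\max\{\mu(z):\mu\in M^+,\ |A_b\mu|\le\theta/12\}.$$

For $s\in S$ we have $A_b^{-1}(P_bs-v_b)\in M^+$, so $T_1\in\Gamma$. The function $\psi$ is continuous and nonnegative, and vanishes exactly on $-M$.

Let $\mu$ attain $\psi(z)$. The vector $v=v_b+A_b\mu$ belongs to $D_b$, and $|v|\le(\sqrt2+\frac1{12})\theta\le\frac32\theta$. For every difference $y$ of centers and every $\rho\ge0$, Lemma 4.7 therefore gives

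$$h(y+\rho T_1z)\ge h(y)+\rho\psi(z)-140\theta^2.$$

Each vector $f(x)-f(x_0)$ is within $2\eta$ of such a difference. So, for $T=\rho T_1$,

$$h\big(L_T(x)-f(x_0)\big)\ge h\big(f(x)-f(x_0)\big)+\rho\psi(g(x))-140\theta^2-4\eta.\tag{4.8}$$

Since $(f,g)(E)$ is compact, there is $\kappa>0$ such that $f(x)$ is within $\theta^2$ of $f(\Omega)$ whenever $\psi(g(x))<\kappa$. Take $\rho=1/\kappa$. If $\psi(g(x))\ge\kappa$, the first two terms on the right of (4.8) have a nonnegative sum, by normalization. Otherwise their sum is at least $-err(f,\Omega,x_0)-\theta^2$. Now (4.7) follows from

$$141\theta^2=141\cdot14\cdot1152\,\frac qd\le C\,\frac{p+\log(mN)}m.\qquad\square$$

The two parts of the section together determine the order of the least possible loss.

**Corollary 4.9.** *Let $M$ be any proper cone of dimension $p$, and let $m\ge3$. Suppose that $N\ge m^3$, or that $N\ge5m+1$ and $p\ge\log m$. Then*

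$$\frac1{756}\min\Big\{1,\frac{p+\log N}m\Big\}\le\inf_{K,e}\Delta(K,e,M,N)\le2C\min\Big\{1,\frac{p+\log N}m\Big\},$$

*where $K$ ranges over the proper cones of dimension $m$, and $e$ over $cor(K)$. For fixed $m$ and $M$, one pair $(K,e)$ satisfies the upper bound for all such $N$. For the constraint cones $\mathbb R^p_+$, this pair can also be chosen independently of $p$.*

*Proof.* For $N\ge m^3$, the lower bound is Theorem 4.4. In the remaining case $\log N<3\log m\le3p$, and Theorem 4.2 suffices. For the upper bound, include $M$ in the sequence $(M_p)$ and apply Theorem 4.8 with $\eta=0$. Then use $\log(mN)\le2\log N$ and $\Delta\le1$. □

**Remark 4.10.** Theorem 4.8 also applies to continuous problems. Let $E\subseteq[0,1]^n$ be compact, let $g$ be continuous, and let $f$ be $1$-Lipschitz from the maximum norm to $\|\cdot\|$. One may take $\eta=1/m$ and $N=m^n$. For the cone (4.4) and $M=M_p$, the loss is then $O((p+n\log m)/m)$. No matching lower bound is claimed for this class.

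## References

[1] M. Adán and V. Novo, Proper efficiency in vector optimization on real linear spaces, *J. Optim. Theory Appl.* 121 (2004) 515–540.

[2] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.* 1 (1976) 225–245.

[3] J. Batson, D.A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012) 1704–1721.

[4] M. Brun, T. Perini, S. Sinha and A.J. Schaefer, On the strength of Lagrangian duality in multiobjective integer programming, *Math. Program.* (2025) 683–715, doi:10.1007/s10107-024-02121-z.

[5] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005) 4203–4215.

[6] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[7] F. Di Guglielmo, Nonconvex duality in multiobjective optimization, *Math. Oper. Res.* 2 (1977) 285–291.

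[8] A. Dunbar, S. Sinha and A.J. Schaefer, Relaxations and duality for multiobjective integer programming, *Math. Program.* (2024) 577–616, doi:10.1007/s10107-023-02022-7.

[9] Y.C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, *IEEE Trans. Inform. Theory* 55 (2009) 5302–5316.

[10] F. García-Castaño and M.Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186, 2026.

[11] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 1948, pp. 187–204.

[12] E. Kiyani and M. Soleimani-damaneh, Approximate proper efficiency on real linear vector spaces, *Pac. J. Optim.* 10 (2014) 715–734.

[13] H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, *Appl. Comput. Harmon. Anal.* 40 (2016) 321–351.

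[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization, arXiv:1612.00255, 2016.

[16] N. Srivastava, On contact points of convex bodies, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050, Springer, Berlin, 2012, pp. 393–412.
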